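# Hybrid Proximal Methods for Polyhedral Equilibrium Problems without a Common Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid proximal point methods (PPMs) are usually analyzed under the assumption that the problems they combine have a common solution. We remove this assumption for finitely many polyhedral equilibrium problems in $\mathbb R^n$, a class that contains affine variational inequalities and convex quadratic programs. If each problem is pseudomonotone and solvable, the regularization parameters are bounded, and the errors are summable, then the effect of inconsistency does not accumulate. In particular, the iterates are bounded for every order of the proximal and extragradient steps. For maximal monotone problems with paramonotone operators, intersecting domains, and a solvable sum, proximal sweeps with steps at most $\lambda$ stay within $O(\lambda)$ of the flow of the sum for all time. They converge for every vanishing, nonsummable sequence of steps, and paramonotonicity is necessary for this guarantee. As a consequence, De Pierro's conjecture holds for polyhedra.

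**Keywords:** equilibrium problems, hybrid proximal point methods, inconsistent problems, polyhedral multifunctions, De Pierro's conjecture.

## 1 Introduction

Mordukhovich, Panicucci, Pappalardo, and Passacantando [15] proposed two hybrid PPMs for pairs of pseudomonotone equilibrium problems (EPs) and variational inequality problems (VIPs). Their analysis measures the distance from the iterates to a common solution. An arbitrarily small change of the data can destroy all common solutions. Each step may then increase that distance slightly, and the question is whether these increases add up.

For projections, much is known about this question. Meshulam [14] proved that arbitrary products of projections onto finitely many affine subspaces of $\mathbb R^n$ have bounded orbits. This is related to the perceptron cycling theorem [6]. Bauschke and Tung [3, 4] treated relaxed projections onto polyhedra and infinite-dimensional spaces, and Reem and Censor [17] added perturbations and string averaging.

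With vanishing steps, one hopes for convergence to a solution of the sum of the problems. The classical results on convergence of the iterates or their averages [5, 16] require square summable steps. De Pierro [10] conjectured that under-relaxed cyclic projections approach a least squares solution, whenever one exists, as the relaxation parameter tends to zero. This holds for affine subspaces [8] and under the additional conditions of [1], but it fails for general convex sets in $\mathbb R^3$ [9]. We know of no earlier proof for polyhedra.

This paper answers both questions for polyhedral EPs. Theorem 2.1 extends the boundedness theorems from projections to the proximal and extragradient steps of pseudomonotone problems, with an estimate that is linear in the inconsistency. Such steps have a continuum of directions and need not be nonexpansive or single-valued. Theorem 3.1 gives, in the paramonotone case, a first-order error bound on the whole time axis and convergence without square summability. Theorem 3.2 shows that paramonotonicity is the exact condition.

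The new ingredients are Lemmas 2.1 and 3.1, which decompose the steps along finitely many fixed directions. We combine them with a Lyapunov function adapted from the theory of polyhedral hysteresis operators [12]; see also [11].

Let $C\subset\mathbb R^n$ be closed and convex, and let $f\colon C\times C\to\mathbb R$ vanish on the diagonal. The associated problem is to find $\bar x\in C$ with
$$f(\bar x,y)\ge0\quad\text{for all }y\in C.\tag{EP}$$
A VIP is the case $f(x,y)=\langle F(x),y-x\rangle$. The bifunction is *monotone* if $f(x,y)+f(y,x)\le0$, and *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. The *operator* of (EP) is
$$A(x):=\{a:\ f(x,y)\ge\langle a,y-x\rangle\text{ for all }y\in C\}\quad(x\in C),$$
with $A(x):=\emptyset$ outside $C$. The solution set is $S=A^{-1}(0)$. A point $\bar y\in C$ solves the *Auxiliary Equilibrium Problem*
$$f(\bar y,y)+\alpha\langle\bar y-u,y-\bar y\rangle\ge0\quad\text{for all }y\in C\tag{AEP}$$
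with center $u$ and parameter $\alpha>0$ exactly when $\alpha(u-\bar y)\in A(\bar y)$. Pseudomonotonicity gives
$$\langle a,x-s\rangle\ge-f(x,s)\ge0\quad\text{for }a\in A(x),\ s\in S.\tag{1}$$

A set is *piecewise polyhedral* if it is a finite union of convex polyhedra. Such sets are closed, and their class is preserved by finite intersections, products, and linear images and preimages. We call (EP) *polyhedral* if the graph of $A$ is piecewise polyhedral. When $C$ is a polyhedron, this includes:

- $f(x,y)=\langle F(x),y-x\rangle+h(y)-h(x)$, with $F$ piecewise affine and $h$ convex and piecewise linear-quadratic;
- $f(x,y)=\langle Px+Qy+q,y-x\rangle$, with $Q$ positive semidefinite.

Section 2 treats pseudomonotone problems with bounded parameters $\alpha$. Section 3 treats monotone problems with arbitrarily small steps $1/\alpha$.

## 2 Hybrid PPM for Pseudomonotone EPs and VIPs

Consider problems $\mathrm{EP}_1,\dots,\mathrm{EP}_m$ with data $(f_i,C_i)$, operators $A_i$, and solution sets $S_i$. Their inconsistency at a point $z$ is
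$$\Delta(z):=\max_i\operatorname{dist}(z,S_i).$$
We allow an extragradient step for $\mathrm{EP}_i$ when it is a VIP on a polyhedron with a piecewise affine mapping $F_i$. In that case $L$ denotes a Lipschitz constant of $F_i$ on a set containing all points where it is evaluated.

**Algorithm 1**

1. **(Initial Step).** Fix $\bar\alpha>0$, $\bar\theta\in[1,2)$, $0<\gamma'\le\gamma''<1/L$, a summable sequence $\varepsilon_k\ge0$, and $x_0\in\mathbb R^n$. Put $k=0$.
2. **(Selection).** Choose any list of at most $m$ indices and put $u=x_k$. For each index $i$ of the list in turn, perform Step 3 or Step 4.
3. **(Proximal Step).** Choose $\alpha\in(0,\bar\alpha]$ and $\theta\in[0,\bar\theta]$. Find $y$ within distance $\varepsilon_k$ of a solution $\bar y$ of (AEP) for $f_i$ with center $u$. Replace $u$ by $u+\theta(y-u)$.
4. **(Extragradient Step).** Choose $\gamma\in[\gamma',\gamma'']$ and $\theta\in[0,1]$. Compute $\bar v=P_{C_i}(u-\gamma F_i(u))$ and $v=P_{C_i}(u-\gamma F_i(\bar v))$. Replace $u$ by $u+\theta(v-u)$.
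5. **(Update).** Choose $\omega_k\in[0,1]$, put $x_{k+1}=x_k+\omega_k(u-x_k)$, increase $k$, and return to Step 2.

Both algorithms of [15] have this form with $m=2$.

**Theorem 2.1. (stability of Algorithm 1).** *Assume that every $\mathrm{EP}_i$ is polyhedral, pseudomonotone, and solvable, and that the AEPs met by the algorithm have solutions. Then there are constants $\Gamma,\Delta_0>0$ with the following properties.*

*(a) For all $z\in\mathbb R^n$ and $k\ge l$,*
$$\|x_k-z\|\le\|x_l-z\|+\Gamma\Delta(z)+2m\sum_{j\ge l}\varepsilon_j.\tag{2}$$
*In particular, $\{x_k\}$ is bounded.*

*(b) Suppose also that every list contains all $m$ indices and that all $\theta$ and $\omega_k$ are bounded away from zero. If $\Delta(z)\le\Delta_0$, then the set of cluster points of $\{x_k\}$ has diameter at most $\Gamma\Delta(z)$, and every cluster point $\tilde x$ satisfies $\Delta(\tilde x)\le\Gamma\Delta(z)$.*

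*The constants depend only on the problems and on $\bar\alpha,\bar\theta,\gamma',\gamma'',L$. They are unchanged if the problems are translated independently of one another.*

When $\Delta(z)=0$, part (b) gives convergence to a common solution.

For a finite set $\mathcal N$ of unit vectors, define the closed convex cone
$$K(w,r):=\operatorname{cone}\{\nu\in\mathcal N:\ \langle\nu,w\rangle\ge-r\},$$
where $\operatorname{cone}\emptyset=\{0\}$. It grows with $\mathcal N$ and $r$, and
$$K(w,r)\subset K(w',r+\|w-w'\|).\tag{3}$$

**Lemma 2.1. (finitely many directions).** *Let $\mathcal P\subset\mathbb R^n\times\mathbb R^n\times\mathbb R$ be piecewise polyhedral. Suppose that $\|a\|\le\tau$ and $\langle a,w\rangle\ge-\tau^2$ for all $(w,a,\tau)\in\mathcal P$. Then there are a finite set $\mathcal N$ and a constant $H$ such that $a\in K(w,H\tau)$ for all $(w,a,\tau)\in\mathcal P$.*

**Proof.** It suffices to treat one nonempty polyhedron. Its closed conic hull is finitely generated, and both inequalities remain valid on it by homogeneity and continuity. The generators can therefore be taken in the forms $(w_j,a_j,1)$ and $(d_l,0,0)$. Write a point of $\mathcal P$ as
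$$(w,a,\tau)=\sum_jc_j(w_j,a_j,1)+(d,0,0),$$
with $c_j\ge0$ and $(d,0,0)$ in the cone. Then $\sum c_j=\tau$, so $\|w-d\|\le H\tau$ for any $H$ bounding all $\|w_j\|$.

For each $\xi>0$ the cone contains $(w_j+\xi d,a_j,1)$, whence $\langle a_j,w_j+\xi d\rangle\ge-1$. Letting $\xi\to\infty$ gives $\langle a_j,d\rangle\ge0$. Thus $\langle a_j,w\rangle\ge-H\tau\|a_j\|$, and we take for $\mathcal N$ the normalized nonzero vectors $a_j$. $\triangle$

The next construction is the one adapted from [12]. Let $\mathcal E$ consist of $\mathbb R^n$ and all intersections of hyperplanes $\nu^\perp$ with $\nu\in\mathcal N$.

**Lemma 2.2. (Lyapunov function).** *Given $\mathcal N$ and $R\ge1$, there is $\rho>1$ with the following property. For $\delta\ge0$ put*
$$r_E:=\delta\rho^{\operatorname{codim}E},\qquad V_\delta(w):=\max_{E\in\mathcal E}\big(\|P_Ew\|^2+r_E^2\big)^{1/2}.$$
*Then $V_\delta$ is convex and 1-Lipschitz, and $\|w\|\le V_\delta(w)\le\|w\|+\rho^n\delta$. If $E$ attains the maximum at $w$, then*
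$$V_\delta(w)\le V_\delta(w+a)\quad\text{for all }a\in K(w,Rr_E).\tag{4}$$

**Proof.** Only (4) needs an argument. Let $\sigma>0$ be a lower bound for the nonzero numbers $\|P_E\nu\|$, where $E\in\mathcal E$ and $\nu\in\mathcal N$. Put $\rho=1+(R+1)/\sigma$.

Let $E$ attain the maximum at $w$. Comparison with $\mathbb R^n\in\mathcal E$ gives $\|w-P_Ew\|\le r_E$. Take $\nu\in\mathcal N$ with $\langle\nu,w\rangle\ge-Rr_E$, and suppose that $\langle\nu,P_Ew\rangle<0$. Then
$$0<|\langle\nu,P_Ew\rangle|\le(R+1)r_E,$$
and $E'=E\cap\nu^\perp$ has codimension one in $E$. Hence
$$\|P_Ew\|^2-\|P_{E'}w\|^2=\frac{\langle\nu,P_Ew\rangle^2}{\|P_E\nu\|^2}\le\frac{(R+1)^2}{\sigma^2}r_E^2<r_{E'}^2-r_E^2,$$
which contradicts the choice of $E$. It follows that $\langle a,P_Ew\rangle\ge0$ for all $a\in K(w,Rr_E)$. Therefore $\|P_E(w+a)\|\ge\|P_Ew\|$, which proves (4). $\triangle$

**Proof of Theorem 2.1.** Define the *full step* $u^+$ from $u$ and its *residual* $t$ as follows. In Step 3, put $u^+=u+\bar\theta(\bar y-u)$ and $t=\|u-\bar y\|$. In Step 4, put $u^+=v$ and $t=\|u-\bar v\|$. We first find $c,H>0$ and $\mathcal N$ such that every full step for $\mathrm{EP}_i$ satisfies, for all $s\in S_i$,
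$$\|u-u^+\|\le2t,\qquad\|u^+-s\|^2\le\|u-s\|^2-ct^2,\qquad u-u^+\in K(u^+-s,Ht).\tag{5}$$

For a proximal step, the first relation is clear. The second follows from (1), with constant $\bar\theta(2-\bar\theta)$. By (1), Lemma 2.1 applies to
$$\{(y-s,a,\tau):\ a\in A_i(y),\ s\in S_i,\ \tau\ge\|a\|_1\}.$$
Take $y=\bar y$, $a=\alpha(u-\bar y)$, and $\tau=\sqrt n\,\bar\alpha t$. Since $u-u^+$ is a positive multiple of $a$ and $\|u^+-\bar y\|\le t$, the third relation follows from (3).

For an extragradient step, $\|v-\bar v\|\le\gamma Lt\le t$ gives the first relation. The second is the standard estimate
$$\|v-s\|^2\le\|u-s\|^2-(1-\gamma^2L^2)t^2;$$
see [15, (6)–(7)]. For the third, consider all triples $(v-s,a,\tau)$ obtained from $s\in S_i$, $v,\bar v\in C_i$, and vectors $a,\bar a$ with
$$a\in F_i(\bar v)+N_{C_i}(v),\quad\bar a\in F_i(\bar v)+N_{C_i}(\bar v),\quad\tau\ge\|a\|_1+\|\bar a\|_1+\|v-\bar v\|_1,$$
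where $N_{C_i}$ is the normal cone. These triples form a piecewise polyhedral set, on which
$$\langle a,v-s\rangle\ge\langle F_i(\bar v),v-s\rangle\ge\langle F_i(\bar v),v-\bar v\rangle\ge\langle\bar a,v-\bar v\rangle\ge-\tau^2.$$
The second inequality uses pseudomonotonicity. So Lemma 2.1 applies again. The actual step corresponds to
$$a=(u-v)/\gamma,\qquad\bar a=(u-\bar v)/\gamma+F_i(\bar v)-F_i(u),$$
with $\tau$ a fixed multiple of $t$. Taking the union of the finitely many sets of directions proves (5).

Choose $B>0$ with $4/B+1/B^2\le c/2$, and apply Lemma 2.2 with $R=HB+1$. Fix $z$, and put $\delta=\Delta(z)$ and $W(x)=V_\delta(x-z)$. We claim that every full step satisfies
$$W(u^+)\le W(u),\qquad\text{and}\qquad W(u^+)^2\le W(u)^2-\tfrac c2t^2\ \text{ if }t\ge B\rho^n\delta.\tag{6}$$
Using (5) with $s\in S_i$ such that $\|s-z\|\le\delta$, we get
$$\|u^+-z\|^2\le\|u-z\|^2-ct^2+4\delta t,\qquad u-u^+\in K(u^+-z,Ht+\delta).$$
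Let $E$ attain the maximum defining $V_\delta(u^+-z)$, and note that $\delta\le r_E\le\rho^n\delta$. If $t\ge Br_E$, then
$$W(u^+)^2\le\|u^+-z\|^2+r_E^2\le\|u-z\|^2-ct^2+4r_Et+r_E^2\le W(u)^2-\tfrac c2t^2.$$
If $t<Br_E$, then $Ht+\delta\le Rr_E$, and (4) gives $W(u^+)\le W(u)$. This proves (6).

Each actual step ends within $2\varepsilon_k$ of a convex combination of $u$ and $u^+$. Since $W$ is convex and 1-Lipschitz,
$$W(x_{k+1})\le W(x_k)+2m\varepsilon_k.\tag{7}$$
This yields (2) with $\Gamma=\rho^n$.

To prove (b), put $T=B\rho^n\delta$ and fix $\eta>0$. The values of $W$ at all intermediate points are bounded, and the relaxation parameters are bounded away from zero. By (6), an iteration containing a step with $t\ge T+\eta$ therefore improves (7) by a fixed positive amount. This can happen only finitely often, so the upper limit of the residuals is at most $T$.

Every step for $\mathrm{EP}_i$ provides a point $p$, namely $\bar y$ or $\bar v$, with $\|p-u\|=t$. It also provides an element of $A_i(p)$ of norm at most $c_1t$, where $c_1=\max\{\bar\alpha,L+1/\gamma'\}$. Robinson's theorem on polyhedral multifunctions [18] gives $\kappa,\eta_0>0$ such that
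$$\operatorname{dist}(p,S_i)\le\kappa\|a\|\quad\text{whenever }a\in A_i(p),\ \|a\|\le\eta_0.$$
Choose $\Delta_0$ with $c_1B\rho^n\Delta_0<\eta_0$. Each iteration visits every problem, and each step has length at most $2t+2\varepsilon_k$. Hence
$$\limsup_{k\to\infty}\Delta(x_k)\le T':=(2m+1+\kappa c_1)T.$$
Now apply (2) with $x_l$ in place of $z$, and let $l\to\infty$. The set of cluster points has diameter at most $2\rho^nT'$. This proves (b) after enlarging $\Gamma$.

Finally, translating a problem changes neither the sets to which Lemma 2.1 was applied nor $\kappa,\eta_0$. $\triangle$

### 2.1 Examples

The first example shows that polyhedral solution sets and quadratic growth cannot replace polyhedrality of the problems.

**Example 2.1.** On $C=[1,\infty)\times\mathbb R$, let $f_i(x,y)=h_i(y)-h_i(x)$ with the convex functions
$$h_1(x)=x_2^2(1+1/x_1),\qquad h_2(x)=(x_2-1)^2.$$
The solution sets are half-lines, and $h_i\ge\operatorname{dist}(\cdot,S_i)^2$ on $C$. Alternate exact proximal steps with $\alpha=\theta=\omega_k=1$. The first step strictly increases $x_1$ unless $x_2=0$, in which case it does nothing. The second keeps $x_1$ and replaces $x_2$ by $(x_2+2)/3$. Their composition is nonexpansive and has no fixed point, so all its orbits are unbounded.

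The second example shows that the bound on $\alpha$ is needed.

**Example 2.2.** Identify $\mathbb R^2$ with $\mathbb C$, and consider the unconstrained monotone VIPs with $F_1(x)=\mathrm ix$ and $F_2(x)=-\mathrm i(x-1)$. The composition of their proximal steps with parameter $\alpha$ is a strict contraction with fixed point $1-\mathrm i\alpha$. If $\alpha$ increases to infinity slowly enough, the iterates are unbounded.

## 3 Hybrid PPM with Small Steps for Monotone EPs

If $f$ is monotone, so is its operator $A$. We call the EP *maximal monotone* if $f$ is monotone and all its AEPs are solvable. By Minty's theorem, $A$ is then maximal monotone. The operator is *paramonotone* if
$$a\in A(x),\quad b\in A(y),\quad\langle a-b,x-y\rangle=0\quad\Longrightarrow\quad b\in A(x).$$
Subdifferentials of convex functions, strictly monotone operators, and their sums have this property.

The *sum problem* is the EP with bifunction $\sum f_i$ on $\bigcap C_i$. In this section, $S$ denotes its solution set.

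**Algorithm 2**

1. **(Initial Step).** Fix a bounded sequence $\lambda_k>0$ and $x_0\in\mathbb R^n$. Put $k=0$.
2. **(Proximal Steps).** Choose any permutation $(i_1,\dots,i_m)$ and put $u_{k,0}=x_k$. For $j=1,\dots,m$, let $u_{k,j}$ solve (AEP) for $f_{i_j}$ with center $u_{k,j-1}$ and $\alpha=1/\lambda_k$.
3. **(Update).** Put $x_{k+1}=u_{k,m}$, increase $k$, and return to Step 2.

Write $t_k=\sum_{l<k}\lambda_l$ and $D=\bigcap_i\operatorname{dom}A_i$.

**Theorem 3.1. (uniform tracking and global convergence of Algorithm 2).** *Let every $\mathrm{EP}_i$ be polyhedral and maximal monotone, with paramonotone operator. Assume that $D\ne\emptyset$ and $S\ne\emptyset$.*

*(a) For each $y_0\in D$, the solution of*
$$-\dot y(t)\in\sum_iA_i(y(t)),\qquad y(0)=y_0,\tag{8}$$
*converges to a point $y_\infty\in S$. There is a constant $\Lambda$, depending only on the problems and $y_0$, such that*
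$$\|u_{k,j}-y(t_k)\|\le\|x_0-y_0\|+\Lambda\sup_l\lambda_l\quad\text{for all }k\ge0,\ 0\le j\le m.\tag{9}$$

*(b) If $\lambda_k\to0$ and $\sum\lambda_k=\infty$, then $\{x_k\}$ converges to a point of $S$.*

*(c) If $\lambda_k\equiv\lambda$, the permutation is fixed, and $x_0=y_0$, then the iterates converge to a cycle whose points lie within $\Lambda\lambda$ of $y_\infty$.*

The proof rests on the structure of a maximal monotone operator $A$ with piecewise polyhedral graph. Its resolvent $J=(I+A)^{-1}$ is affine on each of finitely many full-dimensional polyhedra $D_j$ covering $\mathbb R^n$. The homeomorphism $p\mapsto(Jp,p-Jp)$ from $\mathbb R^n$ onto $\operatorname{gph}A$ takes $D_j$ to an $n$-dimensional polyhedron $G_j$. Near the image of an interior point of $D_j$, the graph coincides with the affine hull of $G_j$.

The subspace parallel to $G_j$ is monotone and has dimension $n$. Let $U_j$ be its projection onto the first factor. By monotonicity and a dimension count, its fiber over $0$ is $U_j^\perp$. It therefore equals
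$$\{(\xi,M_j\xi+\xi'):\ \xi\in U_j,\ \xi'\in U_j^\perp\}\tag{10}$$
for a monotone linear map $M_j\colon U_j\to U_j$.

**Lemma 3.1. (structure of paramonotone polyhedral operators).** *Such an operator $A$ is paramonotone if and only if*
$$\langle M_j\xi,\xi\rangle=0\ \Longrightarrow\ M_j\xi=0\qquad\text{for all }j\text{ and }\xi\in U_j.\tag{11}$$
*In that case there is a finite set $\mathcal N$ such that*
$$a-b\in K(x-y,0)\quad\text{whenever }a\in A(x),\ b\in A(y).\tag{12}$$

**Proof.** Let $A$ be paramonotone, and let $\langle M_j\xi,\xi\rangle=0$. Take a point $(y,b)$ near which the graph is the affine hull of $G_j$. For small $s>0$, the graph contains $(y+s\xi,b+sM_j\xi)$, and hence also $(y+s\xi,b)$. By (10), $M_j\xi=0$.

Conversely, assume (11). Let $b\in A(y)$ and $b+v\in A(y+w)$, where $\langle v,w\rangle=0$. We must show that $b\in A(y+w)$, and we may assume that $v,w\ne0$. Put
$$\Sigma=\{(s,s')\in\mathbb R^2:\ b+s'v\in A(y+sw)\}.$$
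For each $(x,a)\in\operatorname{gph}A$, the expression $\langle b+s'v-a,\,y+sw-x\rangle$ is affine in $(s,s')$. By maximality, $\Sigma$ is the set where all these expressions are nonnegative. Thus $\Sigma$ is convex and piecewise polyhedral, so it is a polyhedron. It contains $(0,0)$ and $(1,1)$.

Suppose that $(1,0)\notin\Sigma$. Then $\Sigma$ is not a product of intervals, so its boundary in $\mathbb R^2$ contains a segment parallel to neither axis. Consider the corresponding segment in the graph. Choose a point $(x,a)$ on it such that every $G_j$ containing $(x,a)$ contains a nondegenerate subsegment; this excludes only finitely many points.

For each such $j$, the space (10) contains $(sw,s'v)$ with $ss'\ne0$. By (11), $w\in\ker M_j$ and $v\in U_j^\perp$. So the linear part of $J$ on $D_j$ fixes $w$ and annihilates $v$. These sets $D_j$ all contain $p=x+a$ and cover a neighborhood of it. Hence $J(p+sw+s'v)=x+sw$ for all small $s,s'$. The chosen boundary point is therefore interior to $\Sigma$, a contradiction.

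It remains to derive (12). For $\mu\in(0,1]$, let $A_\mu$ be the Yosida approximation, whose graph is $\{(x+\mu a,a):a\in A(x)\}$. It is continuous and piecewise affine on $\mathbb R^n$. By (10), its linear parts are
$$T_\mu=M(I+\mu M)^{-1}P_U+\mu^{-1}P_{U^\perp},\qquad(U,M)=(U_j,M_j).$$
We construct $\mathcal N$, independent of $\mu$, such that $T_\mu w\in K(w,0)$ for every $w$ and every $j$.

For the second summand, include in $\mathcal N$ an orthonormal basis of $U^\perp$ and its negatives.

For the first, monotonicity gives $\ker M=\ker M^{\mathsf T}$. Thus $U$ is the orthogonal sum of the invariant subspaces $\ker M$ and $Y=\operatorname{ran}M$. Put $M_\mu=M(I+\mu M)^{-1}$. The first summand of $T_\mu w$ is $M_\mu g$, where $g=P_Yw$. By (11), $\langle M_\mu g,g\rangle>0$ for all nonzero $g\in Y$ and all $\mu\in[0,1]$. Compactness gives $c>0$ with
$$\langle M_\mu g,g\rangle\ge c\|M_\mu g\|\,\|g\|\qquad(g\in Y,\ 0\le\mu\le1).$$
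Add to $\mathcal N$ finitely many unit vectors of $Y$ such that every unit vector $e\in Y$ is a nonnegative combination of those within distance $c$ of $e$. The normalized vertices of a fine subdivision of the surface of a cube will do. If $g\neq0$ and $e=M_\mu g/\|M_\mu g\|$, each of these nearby vectors $\nu$ satisfies
$$\langle\nu,w\rangle=\langle\nu,g\rangle\ge\langle e,g\rangle-c\|g\|\ge0.$$
Hence $T_\mu w\in K(w,0)$.

Splitting a segment $[y',x']$ at the breakpoints of $A_\mu$ expresses $A_\mu x'-A_\mu y'$ as a convex combination of the vectors $T_\mu(x'-y')$. So this difference lies in $K(x'-y',0)$. With $x'=x+\mu a$ and $y'=y+\mu b$, we obtain
$$a-b\in K\big(x-y+\mu(a-b),0\big).$$
Since $\mathcal N$ is finite, this cone is contained in $K(x-y,0)$ for small $\mu$. $\triangle$

**Proof of Theorem 3.1.** We first check that $A:=\sum A_i$ is maximal monotone; see [13] for a study of maximality in the piecewise polyhedral setting. Fix $p\in\mathbb R^n$, $y\in D$, and $b_i\in A_i(y)$. Yosida approximations are monotone and continuous. So for $\mu\in(0,1]$ there are $x_\mu$ and $a_i\in A_i(x_\mu-\mu a_i)$ with $x_\mu+\sum a_i=p$. Monotonicity gives
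$$\Big\langle p-x_\mu-\sum b_i,\ x_\mu-y\Big\rangle\ge\frac\mu2\sum\big(\|a_i\|^2-\|b_i\|^2\big).$$
Thus $x_\mu$ and $\mu\|a_i\|^2$ stay bounded, and $\mu a_i\to0$ as $\mu\to0$. The set
$$\Big\{\Big(y_1,\dots,y_m,\sum a_i\Big):\ a_i\in A_i(y_i)\Big\}$$
is piecewise polyhedral, hence closed. A cluster point $x$ of $x_\mu$ therefore satisfies $p-x\in A(x)$, which proves maximality. The operator of the sum problem is monotone and contains $A$, so it equals $A$. In particular, $S=A^{-1}(0)$.

(a) By [7, Theorem 3.1], inclusion (8) has a unique Lipschitz solution on $[0,\infty)$. For $z\in S$, the distance $\|y(t)-z\|$ is nonincreasing, and the nonnegative function $\langle-\dot y,y-z\rangle$ is integrable. Along a suitable sequence of times tending to infinity, $(y,-\dot y)$ therefore converges to a point $(y_\infty,a)\in\operatorname{gph}A$ with $\langle a,y_\infty-z\rangle=0$. A sum of paramonotone operators is paramonotone, so $y_\infty\in S$. Since $\|y(t)-y_\infty\|$ is nonincreasing, $y(t)\to y_\infty$.

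For almost every $t$, let $(b_1(t),\dots,b_m(t))$ be the tuple of least norm with
$$b_i(t)\in A_i(y(t)),\qquad\sum b_i(t)=-\dot y(t).$$
It is a semialgebraic function of $(y(t),\dot y(t))$, hence measurable. Hoffman's error bound, applied to each of the finitely many polyhedra describing these conditions, bounds its norm by a constant times $1+\|y(t)\|+\|\dot y(t)\|$. Thus $\sum\|b_i(t)\|\le B$, where $B$ depends only on the problems and $y_0$.

Choose $\mathcal N$ so that (12) holds for every $A_i$. Apply Lemma 2.2 with $R=1$ and $\delta=2B\sup_l\lambda_l$. In iteration $k$, put
$$a_j=\frac{u_{k,j-1}-u_{k,j}}{\lambda_k}\in A_{i_j}(u_{k,j}),\qquad w_j=u_{k,j}-y(t_k)+\sum_{l=1}^j\int_{t_k}^{t_{k+1}}b_{i_l}(t)\,dt.$$
Then $w_0=x_k-y(t_k)$ and $w_m=x_{k+1}-y(t_{k+1})$. For $t\in[t_k,t_{k+1}]$, the vector $u_{k,j}-y(t)$ lies within distance $\delta$ of $w_j$. By (12) and (3),
$$w_{j-1}-w_j=\int_{t_k}^{t_{k+1}}\big(a_j-b_{i_j}(t)\big)\,dt\in K(w_j,\delta).$$
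Since $\delta\le r_E$ for every $E$, (4) gives $V_\delta(w_j)\le V_\delta(w_{j-1})$. Chaining these inequalities over all iterations, we obtain
$$\|w_j\|\le V_\delta(x_0-y_0)\le\|x_0-y_0\|+\rho^n\delta.$$
This proves (9) with $\Lambda=(2\rho^n+1)B$.

(b) The iterates are bounded by (a). Use the preceding notation for a constant solution $y\equiv z\in S$, for which the $b_i$ are constant, and put $d_j=w_{j-1}-w_j$. Monotonicity gives $\langle d_j,u_{k,j}-z\rangle\ge0$, so $\langle d_j,w_j\rangle\ge-B\lambda_k\|d_j\|$. Expanding $\|w_j+d_j\|^2$ and summing over $j$ yields
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\frac12\sum_j\|d_j\|^2+2mB^2\lambda_k^2.$$
As $\lambda_k\to0$, the sum $\sum_j\|d_j\|^2$ must tend to zero along a subsequence of iterations. Along a further subsequence, all the points $u_{k,j}$ converge to a single point $\tilde x$. The domains of the $A_i$ are closed, so $\tilde x\in D$.

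Let $y_\infty$ and $\Lambda$ correspond to $y_0=\tilde x$. Apply (9) to the algorithm restarted at iteration $l$. Since $\sum\lambda_k=\infty$,
$$\limsup_{k\to\infty}\|x_k-y_\infty\|\le\|x_l-\tilde x\|+\Lambda\sup_{k\ge l}\lambda_k.$$
The right side tends to zero along the subsequence, so $x_k\to y_\infty\in S$.

(c) One iteration is a fixed composition of resolvents, hence an averaged nonexpansive map. Its orbit is bounded by (a). Such a map has a fixed point, and its orbits in $\mathbb R^n$ converge [2]. Letting $k\to\infty$ in (9) completes the proof. $\triangle$

**Theorem 3.2. (necessity of paramonotonicity).** *Let $\mathrm{EP}_1$ be polyhedral and maximal monotone. The following are equivalent.*

*(i) $A_1$ is paramonotone.*

*(ii) Whenever the other problems are unconstrained minimization problems for convex piecewise linear functions and the sum problem is solvable, every run of Algorithm 2 with $\lambda_k\to0$ and $\sum\lambda_k=\infty$ converges.*

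**Proof.** Theorem 3.1 shows that (i) implies (ii). Suppose that (i) fails. By Lemma 3.1, some pair $(U,M)$ in (10) admits a unit vector $e\in U$ with $\langle Me,e\rangle=0$ and $v:=Me\ne0$. Then $v\perp e$ and $M^{\mathsf T}e=-v$. After a translation in $x$, there is a vector $b$ such that $b+M\xi\in A_1(\xi)$ for all small $\xi\in U$.

Add the three problems $f_i(x,y)=h_i(y)-h_i(x)$ on $\mathbb R^n$ given by
$$h_2(x)=\langle v-b,x\rangle,\quad h_3(x)=\langle-v-b,x\rangle,\quad h_4(x)=\kappa\operatorname{dist}(x,\mathbb Re)+\langle b,x\rangle.$$
The origin solves the sum problem. Start an iteration at $se$ with step $\lambda$, where $|s|$ and $\lambda$ are small. In the order $(2,1,3,4)$, the first three points are
$$se-\lambda v+\lambda b,\qquad\xi=(I+\lambda M)^{-1}(se-\lambda v),\qquad\xi+\lambda v+\lambda b.$$
The point $\xi+\lambda v$ lies within $O(\lambda)$ of $\mathbb Re$. For a large fixed $\kappa$, the last step thus returns its projection $s^+e$ onto that line, where
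$$s^+=\langle\xi,e\rangle=s-\lambda^2(s+1)\|v\|^2+O(\lambda^3).$$
The order $(3,1,2,4)$ similarly gives $s^+=s-\lambda^2(s-1)\|v\|^2+O(\lambda^3)$.

Fix a small $\bar s>0$, and take $\lambda_k=\lambda_0/\sqrt{k+1}$ with $\lambda_0$ sufficiently small. Starting at the origin, use the first order until $s<-\bar s$, then the second until $s>\bar s$, and so on. Each phase ends because $\sum\lambda_k^2=\infty$, and $|s|\le2\bar s$ throughout. This run does not converge. $\triangle$

### 3.1 Under-relaxed projections

Let $Q_1,\dots,Q_m\subset\mathbb R^n$ be nonempty convex polyhedra. Put
$$\Phi=\frac12\sum_i\operatorname{dist}(\cdot,Q_i)^2,\qquad T_\theta=\big(I+\theta(P_{Q_m}-I)\big)\circ\cdots\circ\big(I+\theta(P_{Q_1}-I)\big).$$

**Corollary 3.1. (De Pierro's conjecture for polyhedra).** *Let $x_0\in\mathbb R^n$, and let $y_\infty\in\operatorname{argmin}\Phi$ be the limit of the gradient flow of $\Phi$ from $x_0$.*

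*(a) For every $\theta\in(0,1)$, the iteration $x_{k+1}=T_\theta x_k$ and its intermediate points converge to a cycle. All points of this cycle lie within $\Lambda\theta/(1-\theta)$ of $y_\infty$, where $\Lambda$ does not depend on $\theta$.*

*(b) If $\theta_k\in(0,1)$, $\theta_k\to0$, and $\sum\theta_k=\infty$, then $x_{k+1}=T_{\theta_k}x_k$ converges to a minimizer of $\Phi$.*

**Proof.** Take $C_i=\mathbb R^n$ and $f_i(x,y)=h_i(y)-h_i(x)$, with $h_i=\frac12\operatorname{dist}(\cdot,Q_i)^2$. The operators $A_i=I-P_{Q_i}$ are piecewise affine gradients of convex functions. The set $S=\operatorname{argmin}\Phi$ is nonempty, because a quadratic program that is bounded below attains its minimum. The proximal step with $\lambda=\theta/(1-\theta)$ is $I+\theta(P_{Q_i}-I)$. Both assertions now follow from Theorem 3.1. $\triangle$

**Example 3.1.** For $Q_1=\{-1\}$ and $Q_2=\{1\}$ in $\mathbb R$, the limit cycle consists of the points $\pm\theta/(2-\theta)$, while $y_\infty=0$. Hence the first-order rates in Theorem 3.1 and Corollary 3.1 cannot be improved.
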